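# One Concept at a Time: A Short Proof of Causal Module Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong et al. (2025) state that the concepts of a nonlinear latent hierarchy, and the graph connecting them, are determined by the distribution of text–image pairs. Their argument imports a theorem of nonlinear independent component analysis (ICA) and the correctness of the PC algorithm. We give a short proof that needs neither. Sufficient variability supplies, at any image and for any concept, a combination of log-likelihood ratios that is locally the square of that concept. Its Hessian has **rank one**, and in every competing model it must be **diagonal**, so the concept depends on a single learned coordinate. We also show that the printed hypotheses conflict with one another. We therefore prove the theorem in a form that contains the printed statement and has examples of every depth. A separate argument extends the result to generating maps that are not differentiable.

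## 1. Introduction

A generative model can reuse a concept such as "beak" only if it has separated that concept from "wing" and "tail". Identifiability theory asks when the data force this separation. The Causal Module Identification theorem of Kong et al. [1] answers the question for hierarchies. If each level responds in sufficiently varied ways to the level above, then every concept is determined up to an invertible change of its own coordinate, and the graph is determined up to relabeling.

The work in that theorem is done by a single-level result quoted from [2], which adapts the argument of Hyvärinen, Sasaki and Turner [3]. This argument is the simplest earlier one we know. It differentiates a likelihood identity twice through an unknown nonlinear map, and then solves a system of equations involving all the concepts at once. We ask:

<p align="center"><i>Can we choose a single observable function that isolates one concept, before differentiating the unknown map?</i></p>

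We can, and the variability assumption is exactly what permits the choice. The proof then comes down to one identity,

$$
\nabla z_i\,\nabla z_i^{\top}=\operatorname{diag}(*,\dots,*,0,\dots,0). \tag{1}
$$

Here $z_i$ is a true concept, and its gradient is taken with respect to the learned concepts followed by the learned noise. The off-diagonal zeros say that $z_i$ involves at most one learned variable. The trailing zeros say that this variable is not noise.

Appendix B.1 contains the complete proof, and Appendix A credits its ingredients.

## 2. Hierarchical Models and Likelihood Contrasts

We write $[n]=\{1,\dots,n\}$ and $\mathrm{Pa}(v)$ for the parents of $v$. A *box* is a product of open intervals, such as $\mathbb R^n$.

**Hierarchical data-generating processes.** We observe a discrete text variable $\mathbf d=\mathbf z_0$ and an image $\mathbf x$. Between them lie latent levels $\mathbf z_1,\dots,\mathbf z_L$, with $\mathbf z_l$ in a box $\mathcal Z_l\subseteq\mathbb R^{n_l}$. Following [1],

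$$
z_{1,i}\sim p(z_{1,i}\mid d_i),\qquad v=g_v(\mathrm{Pa}(v),\epsilon_v), \tag{2}
$$

where $v$ runs over the other latent variables and the pixels, and the noises are independent. The parents of a latent variable lie on the preceding level. The parents of a pixel are latent variables, which in [1] lie on level $L$. We call the resulting graph $\mathcal G$.

Let $\mathcal U_l$ be the set of values $u$ on which level $l$ is conditioned. For $l\ge2$ this is $\mathcal Z_{l-1}$. In [1], $d_i=0$ marks an absent concept and makes $z_{1,i}$ constant, so that no density exists. Accordingly, $\mathcal U_1$ consists of the values of $\mathbf d$ that have positive probability and no absent concept.

**Views.** We allow level $l$ to be read from a *view* $\mathbf x_l=\phi_l(\mathbf x)$, where the measurable map $\phi_l$ is fixed and common to all models. **The setting of [1] is $\mathbf x_l=\mathbf x$ for all $l$.** Views add no step to the proof. Proposition 4 explains why we include them.

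**Likelihood contrasts.** Fix a level and drop its index. A *contrast* is a finite linear combination of the functions

$$
\mathbf z\longmapsto\log p(\mathbf z\mid u)-\log p(\mathbf z\mid u'),\qquad u,u'\in\mathcal U .
$$

When the concepts are independent given $u$, every contrast is additive: $f(\mathbf z)=\sum_i f_i(z_i)$.

## 3. Identification Conditions and Identifiability

We compare a true model $\boldsymbol\theta$ with a learned model $\hat{\boldsymbol\theta}$, whose variables carry hats. They share the latent spaces $\mathcal Z_l$ and the observation spaces $\mathcal X_l$.

**Definition 1 (Component-wise Identifiability [1]).** Level $l$ is *identified component-wise* if $\hat z_{l,i}=h_{l,i}(z_{l,\pi_l(i)})$ for all $i\in[n_l]$, with $\pi_l$ a permutation and each $h_{l,i}$ invertible.

**Remarks on the problem and our contribution.** Let $k$ map the learned concepts and noise to the true concepts. The established proof [2, 3] changes variables in the densities and cancels a Jacobian determinant. It then uses the second-order chain rule to obtain

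$$
\sum_i\bigl(f_i''\,\partial_a k_i\,\partial_b k_i+f_i'\,\partial_a\partial_b k_i\bigr)=0\qquad(a\neq b). \tag{3}
$$

It stacks $2n$ such equations and solves for the $2n$ unknown coefficients. When noise is present, a further argument locates the surviving derivatives outside the noise block.

We use the same rank condition in the dual way, to choose one good $f$ at the outset. The off-diagonal entries of (1) are linear combinations of the equations (3), but we reach them by substituting a first-order expansion into a square. The determinant, the terms $\partial_a\partial_bk_i$, the stacked system and the separate noise argument all drop out.

**Condition 2 (Identification Conditions).** For every $l\in[L]$:

1. **[Invertibility]** $\mathbf x_l=g_l(\mathbf z_l,\boldsymbol\epsilon_l)$ for a $C^2$ diffeomorphism $g_l:\mathcal Z_l\times\mathcal E_l\to\mathcal X_l$. The noise $\boldsymbol\epsilon_l$ is independent of $(\mathbf z_{l-1},\mathbf z_l)$ and has full support in a connected open set $\mathcal E_l\subseteq\mathbb R^{m_l}$, where $m_l\ge0$.
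2. **[Smooth Density]** For $u\in\mathcal U_l$, the density $p(\mathbf z_l\mid u)$ is positive and $C^2$ on $\mathcal Z_l$. For $l\geq 2$ it is continuous in $u$.
3. **[Conditional Independence]** $p(\mathbf z_l\mid u)=\prod_i p(z_{l,i}\mid u)$.
4. **[Sufficient Variability]** Put
$$
\mathbf w(\mathbf z_l,u)=\bigl(\partial_i\log p(\mathbf z_l\mid u),\ \partial_i^2\log p(\mathbf z_l\mid u)\bigr)_{i\in[n_l]}\in\mathbb R^{2n_l}.
$$
At each $\mathbf z_l$, some $u^{(0)},\dots,u^{(2n_l)}\in\mathcal U_l$ make the $2n_l$ differences $\mathbf w(\mathbf z_l,u^{(r)})-\mathbf w(\mathbf z_l,u^{(0)})$, $r\ge1$, linearly independent.

**Discussion and interpretation.** These are the four conditions of [1], with the usual conventions on positivity, smooth inverses and connected supports written out. We omit the invertibility assumption at $l=0$, which is not needed. By Condition 2.1, the latent variables of both models are functions of the image, and Definition 1 compares these functions. Condition 2.4 says that **at any one point, the $2n_l$ numbers $f_i',f_i''$ of a contrast can be prescribed freely**.

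No graph is identifiable if a mechanism may list a parent that it ignores. In [1] this is excluded through the appeal to the PC algorithm, which presupposes faithfulness [4]. We need only the following consequence of faithfulness. Let $A(v)$ be the set of latent variables on levels above $v$, which for a pixel means all latent variables. A model has *no idle edges* if, for every edge $z\to v$ with $z$ latent, $v$ and $z$ are dependent given $A(v)\setminus\{z\}$.

**Theorem 3 (Causal Module Identification).** *Let $\boldsymbol\theta$ and $\hat{\boldsymbol\theta}$ follow (2) and give the same law to $(\mathbf d,\mathbf x)$. Suppose that $\boldsymbol\theta$ satisfies Condition 2 and that $\hat{\boldsymbol\theta}$ satisfies its first three parts. Then every level is identified component-wise. If neither model has idle edges, then $\mathcal G$ and $\hat{\mathcal G}$ agree up to a permutation of the indices at each level.*

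**Proof sketch.** Likelihood ratios are determined by the data, so each contrast is additive in the learned concepts and free of the learned noise. At a given point $\mathbf z^*$, choose a contrast that agrees to second order with a constant plus $\frac12(z_i-z_i^*)^2$. Its Hessian gives (1). As in [1], each identified level then becomes the conditioning variable for the next. Since the order of the levels is known, each edge is decided by one conditional independence statement.

**Implications.** Taking $\mathbf x_l=\mathbf x$ gives the theorem of [1]. That special case has a defect, because [1] also takes the levels and the image to form a Markov chain.

**Proposition 4 (Consistency of the Conditions).** *If $L\ge2$, no model satisfies Condition 2 with $\mathbf x_1=\mathbf x$ while $\mathbf z_1\to\mathbf z_2\to\mathbf x$ is a Markov chain. With views, and with pixels attached to every level, Condition 2 has models for every $L$.*

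Read literally, the printed hierarchical statement is therefore vacuous. Our proof makes no use of this conflict, and Theorem 3 has content at every depth.

The phrase "smooth and invertible" in [1] might also be read as admitting maps like $t\mapsto t^3$, whose inverse is only continuous. The following extension covers that reading, as well as invertible piecewise-linear networks. It is not used in the proof of Theorem 3.

**Theorem 5 (Continuous Generating Maps).** *Theorem 3 remains true if the maps $g_l$ and $\hat g_l$ are only homeomorphisms.*

## 4. Conclusion and Limitations

Sufficient variability provides a contrast that isolates any chosen concept to second order. Component-wise identification follows because a diagonal matrix of rank one has a single nonzero entry.

**Limitations.** The results concern exact distributions and give no sample bounds. The views in Theorem 3 must be known. For a noisy Markov hierarchy observed only through its last level, Proposition 4 shows that the upper concepts cannot be exact functions of the image. That setting needs a weaker notion of identification, which we do not treat.

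# Appendix

## A. Related Work

**Nonlinear ICA with auxiliary variables.** The comparison of log-likelihoods across conditions comes from [3, 5]. Condition 2.4 and the system (3) are due to [3], and versions with an invariant block appear in [2, 6]. Yi et al. [7] organize many identifiability results around log-density ratios, and Step 1 below is an instance of that known principle. For nonlinear ICA, they recover the mixed-derivative system and finish with the argument of [3].

Kivva et al. [8] treat piecewise-affine generating maps under Gaussian mixture priors. Theorem 5 needs no parametric form, but it does use an auxiliary variable. Its proof is a finite-difference counterpart of (3).

**Hessians at critical points.** It is classical that a Hessian at a critical point transforms through first derivatives alone [9], and that independence makes the Hessian of a log-density diagonal [10]. The closest use of these facts that we know is by Montagna [11]. He works at the mean of Gaussian sources, where the scores vanish, and compares two Hessians with distinct eigenvalue ratios to recover a causal graph from that one point. He also notes that other zeros of the scores would serve. Our addition is to make *any* given point critical by combining conditions, and to make the Hessian there have rank one. This identifies the concepts everywhere and needs no eigenvalue assumption.

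**Latent hierarchical model identification.** The theorem and the top-down induction are due to [1]. Reading a graph from conditional independences along a known order is standard [12].

**Compositional generalization.** The other theorem of [1] concerns composability and needs no shortening. Its proof calls $\mathbf d$ composable when each latent module satisfies $\hat g_z=g_z$ on $\operatorname{supp}(\mathrm{Pa}(z)\mid\mathbf d)\times\operatorname{supp}(\epsilon_z)$, and it assumes this equality at the training values. The hypothesis of that theorem places each such set inside the corresponding set for a training value, so the conclusion follows by restriction.

## B. Proofs for Theoretical Results

### B.1 Proof for Theorem 3

We first treat one level and drop its index. Let $P_u$ be the law of $g(\mathbf z,\boldsymbol\epsilon)$ when $\mathbf z\sim p(\cdot\mid u)$ is independent of $\boldsymbol\epsilon$. Define $\hat P_u$ likewise.

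**Lemma 6 (One Level).** *Under the conditions that Theorem 3 places on this level, if $P_u=\hat P_u$ for all $u\in\mathcal U$, then the level is identified component-wise, by homeomorphisms $h_i$.*

*Proof.* Use $\mathbf y=(\hat{\mathbf z},\hat{\boldsymbol\epsilon})\in\mathcal Z\times\hat{\mathcal E}$ as coordinates on $\mathcal X$. Write $\mathbf z=k(\mathbf y)$, so that $k$ consists of the first $n$ components of $g^{-1}\circ\hat g$.

*Step 1: contrasts are additive in both models.* The noise law does not depend on $u$, and $g,\hat g$ are invertible. Hence

$$
\frac{p(k(\mathbf y)\mid u)}{p(k(\mathbf y)\mid u')}=\frac{dP_u}{dP_{u'}}=\frac{\hat p(\hat{\mathbf z}\mid u)}{\hat p(\hat{\mathbf z}\mid u')}
$$

holds $P_{u'}$-almost everywhere. The outer terms are continuous and $P_{u'}$ has full support, so they agree everywhere. Taking logarithms and linear combinations, every contrast $f$ satisfies

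$$
f(k(\mathbf y))=\sum_{j=1}^n\hat f_j(\hat z_j) \tag{4}
$$

for some $C^2$ functions $\hat f_j$.

*Step 2: isolate one concept.* Fix $i$ and $\mathbf y^*$, and let $\mathbf z^*=k(\mathbf y^*)$. By Condition 2.4, some contrast has $f_i''=1$ at $\mathbf z^*$, while the other $2n-1$ numbers $f_j',f_j''$ vanish there. Since $f$ is additive,

$$
f(\mathbf z)=f(\mathbf z^*)+\tfrac12(z_i-z_i^*)^2+o(|\mathbf z-\mathbf z^*|^2).
$$

Substituting the first-order expansion of $k$ gives

$$
f(k(\mathbf y^*+\mathbf t))=f(\mathbf z^*)+\tfrac12\bigl(\nabla k_i(\mathbf y^*)\cdot\mathbf t\bigr)^2+o(|\mathbf t|^2).
$$

Comparing Hessians with (4), at $\mathbf y^*$ we have

$$
\nabla k_i\,\nabla k_i^{\top}=\operatorname{diag}(\hat f_1'',\dots,\hat f_n'',0,\dots,0).
$$

So $\nabla k_i(\mathbf y^*)$ has at most one nonzero entry, and that entry is among the first $n$.

*Step 3: the permutation is constant.* Because $g^{-1}\circ\hat g$ is a diffeomorphism, $\nabla k_1,\dots,\nabla k_n$ are linearly independent at every point. The positions of their nonzero entries therefore form a permutation $\sigma$ of $[n]$. By continuity $\sigma$ is locally constant, and so it is constant on the connected set $\mathcal Z\times\hat{\mathcal E}$.

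The slices on which $\hat z_{\sigma(i)}$ is fixed are connected, so $k_i$ is a function of $\hat z_{\sigma(i)}$ alone. Its derivative never vanishes, so it is strictly monotone. Inverting these $n$ functions proves the lemma. ∎

*Proof of Theorem 3.* **Concepts.** For $l=1$, the equality $P_u=\hat P_u$ is given, and Lemma 6 applies.

Let $l\ge2$, and suppose that $\hat{\mathbf z}_{l-1}=h(\mathbf z_{l-1})$ for a homeomorphism $h$. Then $P_u$ and $\hat P_{h(u)}$ are two versions of the conditional law of $\mathbf x_l$ given $\mathbf z_{l-1}=u$, so they agree for almost every $u$. Such $u$ are dense, because positivity of the densities gives $\mathbf z_{l-1}$ full support. Both laws are continuous in $u$ in total variation, since pointwise convergence of probability densities implies $L^1$ convergence (Scheffé's lemma). They therefore agree for every $u$. Lemma 6, applied with the learned densities $\hat p(\cdot\mid h(u))$, identifies level $l$.

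**Graph.** Let $v$ be a pixel or a latent variable below level 1, and let $z\in A(v)$. Then

$$
z\notin\mathrm{Pa}(v)\iff v\perp\!\!\!\perp z\mid A(v)\setminus\{z\}.
$$

The forward implication follows from (2), and the converse is the absence of idle edges. The right side is unchanged when each variable is replaced by an invertible function of itself. Hence these edges correspond under the permutations $\pi_l$. The remaining edges are $d_i\to z_{1,i}$ in both models, and they correspond on taking $\pi_0=\pi_1$. ∎

### B.2 Proof for Proposition 4

Suppose that $\mathbf z_1$ is a function of $\mathbf x$ and that $\mathbf z_1\to\mathbf z_2\to\mathbf x$ is Markov. Given $\mathbf z_2$, the variable $\mathbf z_1$ is independent of $\mathbf x$, and hence of itself. Thus $\mathbf z_1=\kappa(\mathbf z_2)$ almost surely, for a measurable $\kappa$.

For almost every value $u$ of $\mathbf z_1$, the density $p(\mathbf z_2\mid u)$ is then carried by $\kappa^{-1}(u)$, so this set has positive Lebesgue measure. Only countably many disjoint sets can have positive measure. Therefore $\mathbf z_1$ is discrete, which contradicts its having a density given a value in $\mathcal U_1$.

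For the second assertion, let $\mathbf d$ be uniform on $\{1,2,3\}^n$. At every level take $\mathcal Z_l=\mathbb R^n$ and conditionally independent Gaussian concepts with

$$
p(z_{l,i}=t\mid\mathbf z_{l-1}=u)\ \propto\ \exp\bigl(u_it-\tfrac12(1+u_i^2)t^2\bigr).
$$

Let $\mathbf x=(g_1(\mathbf z_1),\dots,g_L(\mathbf z_L))$ for arbitrary smooth diffeomorphisms $g_l$ of $\mathbb R^n$, and let $\mathbf x_l$ be the $l$-th block. The first three parts of Condition 2 hold, with $m_l=0$.

Starting from $u=(1,\dots,1)$, change $u_i$ to $2$ or to $3$. Only the $i$-th pair of entries of $\mathbf w$ changes, by $(1-3t,-3)$ or by $(2-8t,-8)$. These two vectors have determinant $-2$, so the fourth part holds as well. ∎

### B.3 Proof for Theorem 5

Only Steps 2 and 3 of Lemma 6 used differentiability of $g$ and $\hat g$. We replace them using the following lemma.

**Lemma 7 (Splitting).** *Let $S,T$ be path-connected and let $H:S\times T\to\mathcal Z$ be continuous. Suppose that for every contrast $f$, the function $f(H(s,t))$ is a function of $s$ plus a function of $t$. Then each $H_i$ depends on $s$ alone or on $t$ alone.*

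*Proof.* Call four points $a,b,c,e\in\mathcal Z$ *balanced* if $f(a)-f(b)-f(c)+f(e)=0$ for all contrasts. Fix $\mathbf z^*$, and take $2n$ contrasts whose vectors $(f_i',f_i'')_i$ at $\mathbf z^*$ are independent. For a balanced quadruple near $\mathbf z^*$, add and subtract $f(b+c-a)$ and apply the mean value theorem to each $f_i$. This gives

$$
0=\sum_i\Bigl[(a_i-b_i-c_i+e_i)\,f_i'(\xi_i)+(b_i-a_i)(c_i-a_i)\,f_i''(\eta_i)\Bigr],
$$

where $\xi_i,\eta_i$ depend on $f$ but lie near $z_i^*$. The coefficient matrix of these $2n$ equations is close to an invertible matrix, so it is invertible. Thus every point has a neighborhood in which all balanced quadruples satisfy

$$
e-c=b-a,\qquad (b_i-a_i)(c_i-a_i)=0\quad\text{for all } i. \tag{5}
$$

Suppose that $H_i$ is not a function of $t$ alone, say $H_i(s_0,t_0)\ne H_i(s_1,t_0)$. Given any $(s,t)$, choose a path through $s_0,s_1,s$ and a path from $t_0$ to $t$. Subdivide both paths, including these points among the vertices. By compactness, a fine enough subdivision makes $H$ map each cell of the resulting grid into one of the neighborhoods above. The images of the four corners of each cell are balanced.

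By the first equation of (5), the increment of $H_i$ over an $S$-step is the same in every row, and its increment over a $T$-step is the same in every column. By the second, any $S$-increment times any $T$-increment is zero. Some $S$-increment is nonzero, so all $T$-increments vanish. Hence $H_i(s,t)=H_i(s,t_0)$. ∎

*Proof of Theorem 5.* Identity (4) still holds. The map $k$ is continuous, open and onto $\mathcal Z$, because it is a homeomorphism followed by a projection.

For a path $\gamma:[0,1]\to\hat{\mathcal E}$, put $H(s,t)=k(\hat{\mathbf z},\gamma(st))$. By (4), every $f\circ H$ is constant. Lemma 7 shows that $H_i(1,1)$ equals $H_i(1,0)$ or $H_i(0,1)$. In either case $k_i(\hat{\mathbf z},\gamma(1))=k_i(\hat{\mathbf z},\gamma(0))$, so $k$ does not depend on the noise.

Each $k_i$ is nonconstant, so it varies with some $\hat z_j$. Apply Lemma 7 with $s=\hat z_j$ and with $t$ the other learned concepts. It shows that $k_i$ depends on $\hat z_j$ alone. This function of one variable is continuous and open, so it has no local extremum and is strictly monotone.

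Two components of $k$ cannot use the same $j$, because one would then determine the other, whereas $k$ maps onto a box. This gives the conclusion of Lemma 6. The induction over levels and the graph argument are unchanged. ∎
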